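# Sub-optimality of the Top-$p$ MDP: A Reward Compensation Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference methods for language model distillation back up values over a very large vocabulary. Yu, Li and Zhang (2025) proposed keeping only the teacher's top-$p$ tokens, and proved that this changes the optimal soft $Q$-function by at most $\kappa(p)=-\frac{\gamma}{1-\gamma}\log p$. Their argument estimates the value of an auxiliary projected policy and transfers the estimate to the optimum through a sandwich inequality. We give a shorter proof that needs neither step. Deleting tokens is exactly offset by a reward bonus of at most $-\gamma\log p$ per step, so the theorem reduces to a geometric series. The proof covers all state-dependent candidate sets of mass at least $p$, and shows that the bound is an equality when the mass is exactly $p$.

## 1 Introduction

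Distillation trains a small language model to reproduce a large one. Since text is generated one token at a time, the task can be treated as imitation learning, with the teacher as the optimal policy of an entropy-regularized Markov decision process (MDP). The action space is the whole vocabulary, although most of the teacher's probability lies in a small nucleus of tokens (Holtzman et al. 2020).

Yu, Li and Zhang (2025) restrict the MDP to this nucleus. Their main theorem, Proposition 4 of their paper, bounds the resulting change in the optimal soft $Q$-function by $\kappa(p)$. Their proof, the only one we know of, has three stages: (i) a projected policy-evaluation operator is shown to be a contraction; (ii) its fixed point for the projected teacher is compared with the teacher's $Q$-function, using a triangle inequality and an entropy computation; and (iii) the restricted optimum is sandwiched between these two functions.

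General results on regularized MDPs offer other routes. The sub-optimality of a policy is a discounted sum of KL divergences to the optimal policy (Mei et al. 2020; O'Donoghue 2022). This identity could replace stages (i) and (ii), but it retains the projected teacher and the sandwich. One could also specialize the Bellman-residual bounds of Adamczyk et al. (2024), which leaves the comparison of values to a separate theorem.

We instead ask for which reward the teacher's $Q$-function is *already* optimal in the restricted MDP. Reading a reward off a value function is a familiar device in inverse reinforcement learning (Garg et al. 2021; Cao, Cohen and Szpruch 2021). The closest precedent is Adamczyk et al. (2023), who adjust the reward to compensate for a change of dynamics or of a strictly positive prior policy. We apply this idea to the deletion of actions. The adjustment turns out to be a multiple of the logarithm of the retained mass, a quantity that also appears in the variational description of nucleus sampling by Kempton and Burrell (2025). It then remains to compare two problems with the same policies and nearly the same reward, which can be done from the definition of the return.

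## 2 Preliminaries

**MDP notations.** In $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$, states are finite token strings and $\mathcal A$ is a finite vocabulary. Action $a$ leads from $s$ to the concatenation $s'=s\circ a$. The reward $r$ is bounded and $0\le\gamma<1$. To treat the full and restricted problems together, we allow a nonempty set $\mathcal Y(s)\subseteq\mathcal A$ of available actions at each state. In $\mathcal M$ itself, $\mathcal Y(s)=\mathcal A$.

**Soft value functions.** A policy $\pi$ assigns to each state $s$ a distribution on $\mathcal Y(s)$. For a bounded reward $u$, its values are

$$
V_u^\pi(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\big(u(s_t,a_t)-\log\pi(a_t\mid s_t)\big)\,\Big|\,s_0=s\Big],\qquad
Q_u^\pi(s,a)=u(s,a)+\gamma V_u^\pi(s').\tag{1}
$$

The optimal soft $Q$-function is $\sup_\pi Q_u^\pi$. A policy is optimal if it maximizes $V_u^\pi$ at every state.

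**Soft Bellman equation.** We use one textbook fact (Ziebart 2010; Haarnoja et al. 2017), whose proof is recalled in Appendix B. *The optimal soft $Q$-function is the unique bounded solution of*

$$
Q(s,a)=u(s,a)+\gamma\log\sum_{a'\in\mathcal Y(s')}e^{Q(s',a')}\qquad(s\in\mathcal S,\ a\in\mathcal Y(s)),\tag{2}
$$

*and the unique optimal policy is its softmax, $\pi(a\mid s)\propto e^{Q(s,a)}$ on $\mathcal Y(s)$.*

**Teacher.** As in Yu, Li and Zhang (2025), the teacher $\pi^\star$ is the optimal policy of $\mathcal M$. Its soft $Q$-function is denoted by $Q^\star$.

**Remark on the assumptions.** The conditions on $\gamma$ and $r$ are implicit in the original theorem. Its constant has $1-\gamma$ in the denominator, and its value functions come from Banach's theorem in the supremum norm. Appendix C shows that the theorem is false for arbitrary unbounded rewards.

## 3 Method

### 3.1 Notation Setup

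Fix $p\in(0,1]$. The only property of top-$p$ tokens that matters is their total probability.

**Definition 1 (candidate sets).** Sets $\mathcal A_p^\star(s)\subseteq\mathcal A$ are *candidate sets* if their retained mass satisfies

$$
m(s):=\sum_{a\in\mathcal A_p^\star(s)}\pi^\star(a\mid s)\ \ge\ p\qquad\text{for all }s\in\mathcal S.
$$

A pair $(s,a)$ is *retained* if $a\in\mathcal A_p^\star(s)$.

**Remark on $\mathcal A_p^\star(s)$.** This includes the top-$p$ sets of mass exactly $p$ used in the original proof. It also includes the usual nuclei, whose mass may exceed $p$, and the state-independent union of nuclei suggested by Yu, Li and Zhang.

**Definition 2 (top-$p$ MDP).** The MDP $\mathcal M_p$ is $\mathcal M$ with available actions $\mathcal Y(s)=\mathcal A_p^\star(s)$. Its optimal soft $Q$-function and optimal policy are $\bar Q_p^\star$ and $\pi_p^\star$. We write $\Vert\cdot\Vert_{\infty,\mathcal A_p^\star}$ for the supremum norm over retained pairs.

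Restricting a softmax to tokens of mass $m$ multiplies its normalizer by $m$, so the backup (2) loses $-\gamma\log m$. We return this amount as a reward.

**Definition 3 (bonus).** For a retained pair, let $b(s,a):=-\gamma\log m(s')$. Since $p\le m\le1$,

$$
0\le b\le-\gamma\log p.\tag{3}
$$

### 3.2 Optimality in $\mathcal M_p$

The bonus cancels the effect of truncation exactly.

**Proposition 1 (compensation).** *The restriction of $Q^\star$ to retained pairs is the optimal soft $Q$-function of $\mathcal M_p$ with reward $r+b$ in place of $r$.*

Thus $Q^\star$ and $\bar Q_p^\star$ are suprema over the same set of policies. By (3), the bonus is worth between $0$ and $\kappa(p)$ to each of these policies. This gives the main theorem of Yu, Li and Zhang.

**Proposition 2 (bounded sub-optimality).** *Let $\kappa(p)=-\frac{\gamma}{1-\gamma}\log p$. At every retained pair,*

$$
0\le Q^\star(s,a)-\bar Q_p^\star(s,a)\le\kappa(p).
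$$

*In particular, $\Vert Q^\star-\bar Q_p^\star\Vert_{\infty,\mathcal A_p^\star}\le\kappa(p)$.*

The complete proof is in Appendices A.1 and A.2. **It consists of one substitution in the soft Bellman equation and one geometric series.**

The original proof is built around the projected teacher, defined on retained pairs by $\operatorname{proj}_p\pi^\star(a\mid s)=\pi^\star(a\mid s)/m(s)$. Proposition 2 does not need this policy, but its guarantee follows as a by-product, as does the sharpness of the constant.

**Proposition 3 (projection and tightness).**

*(i) On retained pairs, $0\le Q^\star-Q_r^{\operatorname{proj}_p\pi^\star}\le\kappa(p)$.*

*(ii) If $m(s)=p$ for all $s$, then $\bar Q_p^\star=Q^\star-\kappa(p)$ on retained pairs, and $\pi_p^\star=\operatorname{proj}_p\pi^\star$. Such instances exist for every $p$ and $\gamma$.*

Yu, Li and Zhang caution that the projected teacher may fail to be optimal in $\mathcal M_p$. By (ii), this can happen only when the retained mass varies from state to state.

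## 4 Conclusion

The teacher's $Q$-function solves the top-$p$ MDP exactly once the reward is raised by $-\gamma\log m(s')$, and $\kappa(p)$ bounds the discounted total of this bonus. This proves the sub-optimality theorem and shows that its constant cannot be improved. Like the original theorem, the result concerns exact optima and does not address the approximation or optimization error of a parameterized student.

# Technical Appendix

## A Omitted Proofs

### A.1 Proposition 1

*Proof.* Since $\pi^\star$ is the softmax of $Q^\star$, we have $\sum_{a'\in\mathcal A}e^{Q^\star(s',a')}=\frac1{m(s')}\sum_{a'\in\mathcal A_p^\star(s')}e^{Q^\star(s',a')}$. Substituting this into equation (2) for $\mathcal M$ gives, at every retained pair,

$$
Q^\star(s,a)=r(s,a)+b(s,a)+\gamma\log\sum_{a'\in\mathcal A_p^\star(s')}e^{Q^\star(s',a')}.\tag{4}
$$

This is equation (2) for $\mathcal M_p$ with reward $r+b$, whose only bounded solution is the optimal soft $Q$-function. ∎

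### A.2 Proposition 2

*Proof.* For every policy $\pi$ of $\mathcal M_p$, (1) and (3) give

$$
Q_{r+b}^\pi(s,a)-Q_r^\pi(s,a)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,b(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big]\in[0,\kappa(p)].\tag{5}
$$

That is, $Q_r^\pi\le Q_{r+b}^\pi\le Q_r^\pi+\kappa(p)$. Taking suprema over $\pi$ and using Proposition 1 yields $\bar Q_p^\star\le Q^\star\le\bar Q_p^\star+\kappa(p)$. ∎

### A.3 Proposition 3

*Proof.* (i) The projected teacher is the softmax of $Q^\star$ over the candidate sets. By Proposition 1 it is optimal in $\mathcal M_p$ for the reward $r+b$, so $Q_{r+b}^{\operatorname{proj}_p\pi^\star}=Q^\star$ on retained pairs. Now apply (5).

(ii) If $m\equiv p$, the difference in (5) equals $\kappa(p)$ for every policy, so $\bar Q_p^\star=Q^\star-\kappa(p)$. A constant shift does not affect a softmax, so $\pi_p^\star=\operatorname{proj}_p\pi^\star$.

For an instance, take a positive distribution $q$ whose largest entry is $p$, on a vocabulary of suitable size, and set $r(s,a)=\log q(a)$. Then $Q^\star(s,a)=\log q(a)$ solves (2), and $\pi^\star=q$ at every state. A single most likely token is therefore a top-$p$ set of mass exactly $p$. ∎

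## B The Soft Bellman Equation

For completeness, we recall the standard proof of the fact quoted in Section 2. The original proof also rests on this background, since it uses the existence of both optima and the softmax form of the teacher.

*Proof.* Log-sum-exp is monotone and commutes with adding a constant, so it is $1$-Lipschitz in the maximum norm. The right side of (2) is therefore a $\gamma$-contraction on bounded functions, and it has a unique bounded fixed point $Q$.

Let $V(s)=\log\sum_{a\in\mathcal Y(s)}e^{Q(s,a)}$ and $\pi_Q(a\mid s)=e^{Q(s,a)-V(s)}$. Equation (2) reads $u(s,a)=\log\pi_Q(a\mid s)+V(s)-\gamma V(s')$. Insert this into (1). Since $V$ is bounded, its terms telescope to $V(s)$, leaving

$$
V_u^\pi(s)=V(s)-\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot\mid s_t)\,\Vert\,\pi_Q(\cdot\mid s_t)\big)\,\Big|\,s_0=s\Big].
$$

Hence $V_u^\pi\le V$, with equality at all states exactly when $\pi=\pi_Q$. It follows that $\sup_\pi Q_u^\pi(s,a)=u(s,a)+\gamma V(s')=Q(s,a)$. ∎

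## C Unbounded Rewards

This appendix concerns only the scope of the theorem and is not used above.

**Some finiteness condition is necessary.** Let $0<\gamma<1$ and $\frac12<p<1$. Take two tokens $x,y$, with $q(x)=p$ and $q(y)=1-p$. Set $r(s,a)=\log q(a)$, and add a prize of $\gamma^{-t}$ for playing $y$ at the state $x^t$, for each $t\ge0$.

From $x^t$, the value of a policy is $\gamma^{-t}$ times the probability of ever playing $y$, minus the expected discounted sum of its KL divergences to $q$. From all other states only the KL term remains. The policy $q$ optimizes both terms, so it is the teacher, and its top-$p$ set is $\{x\}$. Then

$$
Q^\star(x^t,x)-\bar Q_p^\star(x^t,x)=\big(\log p+\gamma^{-t}\big)-\frac{\log p}{1-\gamma}=\kappa(p)+\gamma^{-t}>\kappa(p).
$$

**A finite gap suffices.** The original proof rearranges an inequality in $\delta=\Vert Q^\star-\hat Q\Vert_{\infty,\mathcal A_p^\star}$, where $\hat Q$ is the value of the projected teacher, and so requires $\delta<\infty$. In that case the smaller gap $\delta'=\Vert Q^\star-\bar Q_p^\star\Vert_{\infty,\mathcal A_p^\star}$ is finite too.

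Suppose only that $\delta'<\infty$, that both optima satisfy (2), and that $\pi^\star$ is the softmax of $Q^\star$. Then (4) holds whether or not $r$ is bounded. Subtract equation (2) for $\bar Q_p^\star$ from (4). Since log-sum-exp is $1$-Lipschitz, we obtain $\delta'\le-\gamma\log p+\gamma\delta'$, and hence $\delta'\le\kappa(p)$.
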